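\documentclass[11pt,a4paper]{amsart}

\usepackage{times}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage[english]{babel}
\usepackage[centering]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\sg}{\mathcal{T}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tn}[1]{\|#1\|_{*}}

\begin{document}

\title[Strict dissipativity with nonsmooth storage functions]{Conditions for strict dissipativity of infinite-dimensional linear-quadratic problems with nonsmooth storage functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider optimal control problems on Hilbert spaces with linear and quadratic cost terms, an arbitrary semigroup generator, an admissible control operator, bounded weights and an elliptic control weight. Allowing all storage functions that are bounded on bounded sets, we show that strict dissipativity is equivalent to exponential detectability together with one estimate for the linear part of the cost. The optimal steady state need not have a Lagrange multiplier. Let $\phi(r)$ be the cost that is saved by violating the steady-state equation by at most $r$. For detectable problems and $0<\beta<1$, we construct a $\beta$-H\"older storage function whenever $\phi(r)=O(r^{2/(3-\beta)})$. This condition is necessary if the semigroup is bounded or self-adjoint. In the self-adjoint case, a detectable problem is strictly dissipative if and only if $\int_0^1\phi(r)^{3/2}r^{-2}\,dr<\infty$. For a problem governed by the heat equation on $\R^d$, the best H\"older exponent is $2/3$ if $d=1$, and there is no storage function if $d=2,3$.

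\smallskip
\noindent\textbf{Keywords.} optimal control, strict dissipativity, infinite-dimensional system, detectability, Lagrange multiplier, nonsmooth storage function
\end{abstract}

\maketitle

\section{Introduction}

A system is dissipative in the sense of Willems \cite{Will72} if the increase of a storage function along trajectories is bounded by the integral of a supply rate. In optimal control, the supply rate is the excess of the stage cost over its value at an equilibrium, and strict dissipativity asks for a margin that grows with the distance from this equilibrium. The property underlies the stability theory of economic model predictive control \cite{DiAR11,AnAR12} and is closely tied to the turnpike property \cite{GruM16}. Turnpike estimates use the integrated dissipation inequality and bounds on the storage function, but they do not need its derivative.

For finite-dimensional generalized linear-quadratic problems, whose costs contain both linear and quadratic terms, Gr\"une and Guglielmi \cite{GruG18,GruG21} characterized strict dissipativity by detectability. Gr\"une, Muff and Schaller \cite{GMS21} began the corresponding study on Hilbert spaces. For a boundedly invertible generator $A$, they characterized strict pre-dissipativity with a quadratic storage function by an ellipticity condition. They derived this condition from detectability under spectral assumptions, and asked whether detectability is necessary. The closest earlier work is that of Gr\"une, Philipp and Schaller \cite{GPS22}, who removed the assumptions on $A$. For a bounded control operator $B$, they showed that a quadratic storage function exists precisely when the ellipticity condition holds and the optimal steady state has a Lagrange multiplier \cite[Corollary 13]{GPS22}. Their results on lower bounds for the storage function and on the necessity of detectability involve further range conditions \cite[Corollary 14, Theorem 17]{GPS22}.

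In these papers, as in the duality approach of \cite{DiAR11,TreZ18}, the multiplier provides the linear part of the storage function. However, a multiplier need not exist when the range of $[A\ B]$ is not closed. This happens already for the heat equation on the real line with one actuator. The results above do not decide whether such a problem is strictly dissipative.

This paper treats all storage functions that are bounded on bounded sets. The generator is arbitrary and $B$ may be unbounded, provided it is admissible. As in \cite{GMS21}, the weights in the cost are bounded and the control weight is elliptic. We first show that strict pre-dissipativity is equivalent to the ellipticity condition together with an estimate for the linear part of the cost along trajectories. For strict dissipativity, ellipticity is replaced by exponential detectability. In particular, detectability is necessary, which answers the question from \cite{GMS21}. We also show that a locally Lipschitz storage function exists only if a quadratic one does, and we remove the further range conditions of \cite{GPS22}.

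Our main results concern problems without a multiplier. They are phrased in terms of the cost $\phi(r)$ that can be saved in the steady-state problem if its constraint may be violated by $r$. A multiplier exists exactly when $\phi(r)=O(r)$. We prove that, under the ellipticity condition, $\phi(r)=O(r^\gamma)$ with $\gamma\in(2/3,1)$ already yields a storage function, which is H\"older continuous with exponent $3-2/\gamma$. It is the sum of a quadratic form and an explicit series of Weierstrass type. For a class of semigroups containing all bounded and all self-adjoint ones, we prove the converse, and we show that no storage function exists unless $\phi(r)=O(r^{2/3})$. The critical exponent $2/3$ is settled for self-adjoint generators and for uncontrolled isometric semigroups, and the two answers differ. Gaps between continuous and Lipschitz storage functions are known for nonlinear finite-dimensional systems \cite{RosS00}. Here they occur for linear dynamics and strongly convex costs.

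Section 2 fixes the setting. The general characterization is given in Section 3 and the steady-state conditions in Section 4. Section 5 applies them to the heat equation, and Section 6 contains concluding remarks.

\section{Problem setting}

Let $X$, $U$, $Y$ be real Hilbert spaces and $Z:=X\times U$. A complex space is regarded as a real one by taking the real part of its scalar product. Let $A$ generate a strongly continuous semigroup $(\sg(t))_{t\ge0}$ on $X$, and let $B\in L(U,X_{-1})$ be an admissible control operator, where $X_{-1}$ is the extrapolation space of $A$. This includes every $B\in L(U,X)$. We study the optimal control problem
\begin{equation}\label{OCP}
\min_{u\in L_2(0,T;U)}\int_0^T\ell(x(t),u(t))\,dt,\qquad \dot x=Ax+Bu,\quad x(0)=x_0,
\end{equation}
with stage cost
\[
\ell(x,u)=\ell_0(x,u)+\ip sx+\ip vu,\qquad \ell_0(x,u)=\|Cx\|^2+\ip u{Ru}.
\]
Here $C\in L(X,Y)$, $(s,v)\in Z$, and $R\in L(U)$ is self-adjoint and elliptic, i.e., $R\ge c_RI$ with $c_R>0$. We fix $c\ge1$ with $\ell_0(\eta)\le c\|\eta\|^2$ for $\eta\in Z$. The letter $K$ denotes constants that may change from line to line. The pair $(A,C)$ is \emph{exponentially detectable} if $A+LC$ generates an exponentially stable semigroup for some $L\in L(Y,X)$.

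A \emph{trajectory} on $[0,T]$ is a pair $\zeta=(z,w)$, where $w\in L_2(0,T;U)$ and $z$ is a mild solution of $\dot z=Az+Bw$ with $z(0)\in X$. We write
\[
\tn\zeta^2:=\|z(0)\|^2+\int_0^T\|\zeta(t)\|^2\,dt.
\]
We use the following consequences of admissibility, cf.\ \cite[Chapter 4]{TucW09}. The state $z$ is continuous in $X$ and satisfies the integrated equation in $X_{-1}$. For $t\le1$ we have $\|z(t)\|\le K(\|z(0)\|+\|w\|_{L_2})$. Admissibility is preserved when $A$ is replaced by $A-\mu$. If the semigroup is exponentially stable and $z(0)=0$, then $\|z\|_{L_2(0,\infty)}\le K\|w\|_{L_2(0,\infty)}$.

The operator
\[
G(x,u):=Ax+Bu,\qquad D(G):=\{(x,u)\in Z\,|\,Ax+Bu\in X\},
\]
is closed and densely defined from $Z$ to $X$. Its kernel is the set of equilibria. Every trajectory satisfies $G\int_0^t\zeta\,d\tau=z(t)-z(0)$, and hence
\begin{equation}\label{eq:weak}
\ip q{z(t)}-\ip q{z(0)}=\int_0^t\ip{G^*q}{\zeta}\,d\tau\qquad\forall q\in D(G^*).
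\end{equation}
For $\eta=(z_0,w_0)\in D(G)$, the trajectory with initial state $z_0$ and constant control $w_0$ is
\begin{equation}\label{eq:const}
\zeta(t)=\eta+\Big(\int_0^t\sg(\tau)G\eta\,d\tau,\ 0\Big).
\end{equation}

\begin{definition}[Strict (pre)-dissipativity]\label{def:diss}
Problem \eqref{OCP} is \emph{strictly pre-dissipative} at an equilibrium $\eta_e=(x_e,u_e)$ if there are a \emph{storage function} $\lambda:X\to\R$, bounded on bounded sets, and a continuous, strictly increasing function $\alpha:[0,\infty)\to[0,\infty)$ with $\alpha(0)=0$ such that
\[
\lambda(x(T))-\lambda(x(0))\le\int_0^T\ell(x,u)-\ell(x_e,u_e)-\alpha(\|x-x_e\|)\,dt
\]
for all $T>0$ and all trajectories $(x,u)$ on $[0,T]$. It is \emph{strictly dissipative} at $\eta_e$ if $\lambda$ can be chosen bounded from below.
\end{definition}

This is the integral formulation given in \cite{GMS21}, without state or control constraints. For bounded $B$ and $\lambda\in C^1$ it is equivalent to the differential one \cite[Lemma 3]{GPS22}.

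Given an equilibrium $\eta_e$, we put
\[
g:=\nabla\ell(\eta_e)=(2C^*Cx_e+s,\ 2Ru_e+v),\qquad V(z):=\lambda(x_e+z).
\]
Since $\ell(\eta_e+\eta)-\ell(\eta_e)=\ip g\eta+\ell_0(\eta)$, the dissipation inequality says that
\begin{equation}\label{eq:diss}
V(z(T))-V(z(0))\le\int_0^T\ip g\zeta+\ell_0(\zeta)-\alpha(\|z\|)\,dt
\end{equation}
for all trajectories $\zeta=(z,w)$. Inserting constant trajectories shows that this can hold only if $\eta_e$ minimizes $\ell$ on $\ker G$, or equivalently if $g\perp\ker G$. Such an equilibrium is called \emph{optimal}. A \emph{Lagrange multiplier} is a vector $q\in D(G^*)$ with $G^*q=g$.

\section{Ellipticity and detectability conditions for general storage functions}

We say that the \emph{ellipticity condition} holds if there are a self-adjoint $P_0\in L(X)$ and $m_0>0$ with
\begin{equation}\label{eq:ell}
\|Cx\|^2-2\ip{P_0x}{Ax}\ge m_0\|x\|^2\qquad\forall x\in D(A).
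\end{equation}
This is the condition of \cite{GMS21}, written as a form inequality as in \cite{GPS22}.

The first lemma takes care of the quadratic part of the cost. It is a variant of the frequency theorem \cite{LikY77,LouW91}, applied to the system with an additional distributed input. We include the usual variational proof because $B$ may be unbounded. For bounded $B$, the last assertion also follows from \cite[Theorems 9 and 17]{GPS22} and their proofs.

\begin{lemma}\label{lem:quad}
The following statements are equivalent.
\begin{itemize}
\item[(a)] The ellipticity condition holds.
\item[(b)] In the complexification of $X$, $\|x\|^2\le K(\|(i\omega-A)x\|^2+\|Cx\|^2)$ for all $\omega\in\R$ and $x\in D(A)$.
\item[(c)] There are a self-adjoint $P\in L(X)$ and $m>0$ such that all trajectories satisfy
\begin{equation}\label{eq:quad}
\ip{Pz(T)}{z(T)}-\ip{Pz(0)}{z(0)}\le\int_0^T\ell_0(\zeta)-2m\|\zeta\|^2\,dt.
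\end{equation}
\end{itemize}
If $(A,C)$ is exponentially detectable, then {\rm(c)} holds with $P\ge0$.
\end{lemma}

\begin{proof}
\textbf{(c) $\rightarrow$ (a)}: Take $w=0$ and $z(0)\in D(A)$, divide by $T$ and let $T\to0$.

\textbf{(a) $\rightarrow$ (b)}: In the complexification, \eqref{eq:ell} gives
\[
m_0\|x\|^2\le\|Cx\|^2+2\operatorname{Re}\ip{P_0x}{(i\omega-A)x},
\]
and Young's inequality yields (b).

\textbf{(b) $\rightarrow$ (c)}: Let $N(z,f):=\|Cz\|^2+\|f\|^2$. We only use that $N$ is a bounded nonnegative quadratic form on $X\times X$ with
\begin{equation}\label{eq:N}
N(z,0)\le\|Cz\|^2,\quad \|f\|^2\le K\big(N(z,f)+\|z\|^2\big),\quad \|x\|^2\le KN\big(x,(i\omega-A)x\big),
\end{equation}
where $x$ and $\omega$ are as in (b). Let $\mathcal B$ be the closed subspace of $X\times L_2(0,\infty;X\times U\times X)$ consisting of all $(z_0,z,w,f)$ such that $\dot z=Az+Bw+f$, $z(0)=z_0$, in the mild sense. Let $\mathcal B_0$ be the subspace where $z_0=0$, and choose $\mu>0$ such that $e^{-\mu t}\sg(t)$ is exponentially stable.

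For an element of $\mathcal B_0$, let $z_1$ solve $\dot z_1=(A-\mu)z_1+Bw$, $z_1(0)=0$. Then $\|z_1\|_{L_2}\le K\|w\|_{L_2}$. The function $z_2:=z-z_1$ solves $\dot z_2=Az_2+h$ with $h:=f+\mu z_1$, so it is the convolution of $e^{-\mu t}\sg(t)$ with $h+\mu z_2\in L_2$. Taking Fourier transforms gives $\hat z_2=(i\omega+\mu-A)^{-1}(\hat h+\mu\hat z_2)$, that is, $(i\omega-A)\hat z_2(\omega)=\hat h(\omega)$ for almost all $\omega$. By \eqref{eq:N} and Plancherel's theorem,
\[
\|z_2\|_{L_2}^2\le K\int_0^\infty N(z_2,h)\,dt\le K\int_0^\infty N(z,f)+\|w\|^2\,dt.
\]
The same bound follows for $z$, and then for $f$ by \eqref{eq:N}. For small $m>0$, the bounded quadratic form
\[
J:=\int_0^\infty N(z,f)+\ip w{Rw}-2m\|(z,w)\|^2\,dt
\]
on $\mathcal B$ is therefore elliptic on $\mathcal B_0$.

The choice $z=e^{-\mu t}\sg(t)z_0$, $w=0$, $f=-\mu z$ gives an element of $\mathcal B$ that depends linearly and boundedly on $z_0$. By the Lax--Milgram lemma, $J$ has a unique minimizer among the elements of $\mathcal B$ with given $z_0$, and this minimizer is a bounded linear function of $z_0$. The minimal value thus equals $-\ip{Pz_0}{z_0}$ for a self-adjoint $P\in L(X)$. Now follow a trajectory on $[0,T]$ with $f=0$, and continue with the minimizer for $z(T)$. The resulting value of $J$ is at least $-\ip{Pz(0)}{z(0)}$. Since $N(z,0)\le\|Cz\|^2$, this gives \eqref{eq:quad}.

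Finally, let $A+LC$ be exponentially stable, and choose $\varepsilon>0$ with $\varepsilon\|L\|^2\le1$. The resolvent of $A+LC$ is bounded on $i\R$, so $N(z,f):=\varepsilon\|f-LCz\|^2$ satisfies \eqref{eq:N}. With this form, the choice $w=0$, $f=LCz$ gives $J\le0$ for each $z_0$. Hence $P\ge0$.
\end{proof}

Whenever the ellipticity condition holds, $P$ and $m$ are as in \eqref{eq:quad}, with $P\ge0$ in the detectable case. Inserting \eqref{eq:const} into \eqref{eq:quad} and letting $T\to0$ gives $2\ip{Pz_0}{G\eta}\le\ell_0(\eta)-2m\|\eta\|^2$, whence
\begin{equation}\label{eq:static}
m\|\eta\|^2\le\ell_0(\eta)+K\|G\eta\|^2\qquad\forall\eta\in D(G).
\end{equation}
In particular, $\ell_0$ is elliptic on $\ker G$. There is then exactly one optimal equilibrium, and it is a bounded linear function of $(s,v)$.

All storage functions constructed below have the form $V(z)=\ip{Pz}z+S(z)$, where $S$ is bounded from below, is bounded on bounded sets, and satisfies
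\begin{equation}\label{eq:corr}
S(z(T))-S(z(0))\le\int_0^T\ip g\zeta+m\|\zeta\|^2\,dt
\end{equation}
along all trajectories. Adding \eqref{eq:quad} and \eqref{eq:corr} gives \eqref{eq:diss} with $\alpha(r)=mr^2$. Such a $V$ is bounded from below if $(A,C)$ is exponentially detectable.

\begin{theorem}\label{thm:general}
Problem \eqref{OCP} is strictly pre-dissipative at an equilibrium $\eta_e$ if and only if the ellipticity condition holds and there is $\kappa\ge0$ such that
\begin{equation}\label{eq:gain}
\Big|\int_0^T\ip g\zeta\,dt\Big|\le\kappa\tn\zeta\qquad\text{for all $T>0$ and all trajectories $\zeta$ on $[0,T]$.}
\end{equation}
It is strictly dissipative at $\eta_e$ if and only if $(A,C)$ is exponentially detectable and \eqref{eq:gain} holds. In both cases $\alpha$ can be chosen quadratic.
\end{theorem}

\begin{proof}
\textbf{Sufficiency}: We use Willems' available storage \cite{Will72}. Let $S(z_0)$ be the supremum of $-\int_0^T(\ip g\zeta+m\|\zeta\|^2)\,dt$ over all $T\ge0$ and all trajectories starting in $z_0$. By \eqref{eq:gain},
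\[
0\le S(z_0)\le\kappa\|z_0\|+\frac{\kappa^2}{4m}.
\]
Concatenating trajectories gives \eqref{eq:corr}.

\textbf{Necessity of \eqref{eq:gain}}: We have $\|z(T)\|\le K\tn\zeta$ with $K$ independent of $T$. For $T\le1$ this is admissibility. For $T>1$, integrate $\|z(T)\|^2\le K(\|z(t)\|^2+\|w\|_{L_2}^2)$ over $t\in[T-1,T]$. If $\tn\zeta\le1$, both endpoints therefore lie in a fixed ball around $0$, on which $|V|\le\Lambda$, say. Applying \eqref{eq:diss} to $\pm\zeta$ gives \eqref{eq:gain} with $\kappa=2\Lambda+c$.

\textbf{Necessity of ellipticity}: Put $W(z):=(V(z)+V(-z))/2$. For $z(t)=\sg(t)z_0$, averaging \eqref{eq:diss} over the trajectories $\pm(z,0)$ removes the linear term:
\begin{equation}\label{eq:sym}
\int_0^T\alpha(\|z\|)\,dt\le W(z(0))-W(z(T))+\int_0^T\|Cz\|^2\,dt.
\end{equation}
Suppose that Lemma~\ref{lem:quad}(b) fails. Then there are $\omega_n\in\R$ and complex unit vectors $x_n\in D(A)$ with $(i\omega_n-A)x_n\to0$ and $Cx_n\to0$. Fix $T$. Uniformly on $[0,T]$,
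\[
e^{-i\omega_nt}\sg(t)x_n-x_n=\int_0^te^{-i\omega_n\tau}\sg(\tau)(A-i\omega_n)x_n\,d\tau\to0,
\]
so $\|\sg(t)x_n\|\to1$ and $C\sg(t)x_n\to0$. For large $n$, the real and imaginary parts of $\sg(t)x_n$ have norm at most $2$, and at each time one of them has norm at least $1/2$. Adding \eqref{eq:sym} for the two parts and letting $n\to\infty$ gives $T\alpha(1/2)\le4\sup_{\|z\|\le2}|W(z)|$. This is false for large $T$.

\textbf{Necessity of detectability}: We use an iteration of Datko type; a similar one appears in \cite[Proposition 2.3]{CMW26}. Let $V$ be bounded from below. By \eqref{eq:sym}, there is $\Lambda\ge 0$ such that $z(t)=\sg(t)z_0$ satisfies
\[
\int_0^T\alpha(\|z\|)\,dt\le\Lambda+\int_0^T\|Cz\|^2\,dt\qquad\text{for all $T>0$ and $\|z_0\|=1$.}
\]
Choose $\tau>1$ with $(\tau-1)\alpha(1/2)>\Lambda+1$, and let $M:=\sup_{t\le\tau}\|\sg(t)\|$. We claim that for each $z_0\in X$ there is $t\in[1,\tau]$ with
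\[
\|z(t)\|^2\le\tfrac14\|z_0\|^2+M^2\int_0^t\|Cz\|^2\,d\sigma.
\]
By homogeneity, assume $\|z_0\|=1$. If $\int_0^\tau\|Cz\|^2\,d\sigma\ge1$, take $t=\tau$. Otherwise the choice of $\tau$ forces $\|z(t)\|\le1/2$ for some $t\in[1,\tau]$.

Iterating the claim gives times $0=t_0<t_1<\dots$ with gaps in $[1,\tau]$ and $\|z(t_j)\|^2\le4^{-j}\|z_0\|^2+M^2\int_0^{t_j}\|Cz\|^2\,dt$. Fix $n$ with $M2^{-n}\le1/2$ and put $T=n\tau$. The last $t_j\le T$ satisfies $j\ge n$ and $T-t_j\le\tau$. Hence
\[
\|\sg(T)z_0\|\le\tfrac12\|z_0\|+M^2\|C\sg(\cdot)z_0\|_{L_2(0,T;Y)}\qquad\forall z_0\in X.
\]
Tr\'elat, Wang and Xu \cite[Theorem 3]{TWX20} proved that, for bounded $C$, an inequality of this form with a factor less than one in front of $\|z_0\|$ holds for some $T$ if and only if $(A^*,C^*)$ is exponentially stabilizable by a bounded feedback. Taking adjoints, $(A,C)$ is exponentially detectable.
\end{proof}

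The next theorem covers all $C^1$ storage functions, which is the class admitted in the definitions of \cite{GMS21,GPS22}. For pre-dissipativity and bounded $B$, the equivalence of (b) and (c) is \cite[Corollary 13]{GPS22}.

\begin{theorem}\label{thm:lip}
For an equilibrium $\eta_e$, the following statements are equivalent.
\begin{itemize}
\item[(a)] Problem \eqref{OCP} is strictly pre-dissipative at $\eta_e$ with a storage function that is Lipschitz continuous in a neighborhood of $x_e$.
\item[(b)] The ellipticity condition holds and there is a Lagrange multiplier.
\item[(c)] Problem \eqref{OCP} is strictly pre-dissipative at $\eta_e$ with a storage function $\lambda(x)=\ip{\tilde Px}x+\ip{\tilde q}x$, where $\tilde P\in L(X)$ and $\tilde q\in X$.
\end{itemize}
They remain equivalent if pre-dissipativity is replaced by dissipativity and the ellipticity condition by exponential detectability of $(A,C)$.
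\end{theorem}

\begin{proof}
Clearly (c) implies (a).

\textbf{(a) $\rightarrow$ (b)}: By Theorem~\ref{thm:general}, only the multiplier has to be found. Let $H$ be a Lipschitz constant of $V$ near $0$ and $\eta\in D(G)$. For small $\varepsilon>0$, apply \eqref{eq:diss} to the trajectory \eqref{eq:const} belonging to $\varepsilon\eta$, divide by $T$ and let $T\to0$. This gives
\begin{equation}\label{eq:calm}
-\varepsilon H\|G\eta\|\le\varepsilon\ip g\eta+\varepsilon^2\ell_0(\eta).
\end{equation}
Dividing by $\varepsilon$, letting $\varepsilon\to0$ and using both signs of $\eta$, we get $|\ip g\eta|\le H\|G\eta\|$. By the Riesz theorem there is $q\in X$ with $\ip g\eta=\ip q{G\eta}$ on $D(G)$, i.e., $G^*q=g$.

\textbf{(b) $\rightarrow$ (c)}: Let $G^*q=g$, choose $\varepsilon>0$ with $2\varepsilon\|q\|\|g\|\le m$, and put $S(z):=\ip qz+\varepsilon\ip qz^2$. Then $S\ge-1/(4\varepsilon)$. By \eqref{eq:weak},
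\[
\tfrac{d}{dt}S(z)=\big(1+2\varepsilon\ip qz\big)\ip g\zeta\le\ip g\zeta+m\|\zeta\|^2
\]
almost everywhere, which gives \eqref{eq:corr}. Up to an additive constant, the resulting $\lambda$ has the required form.
\end{proof}

If $0\in\rho(A)$, as in \cite{GMS21}, then $G$ is surjective. For bounded $B$, it was shown in \cite[Theorem 11]{GPS22} that closed range suffices for pre-dissipativity. No weaker assumption gives a result for all linear terms, even with discontinuous storage functions.

\begin{corollary}\label{cor:closed}
Let the ellipticity condition hold. If $\ran G$ is closed, then for every $(s,v)\in Z$ problem \eqref{OCP} is strictly pre-dissipative at its optimal equilibrium with a quadratic storage function. This function can be chosen bounded from below if $(A,C)$ is exponentially detectable. If $\ran G$ is not closed, then the pairs $(s,v)$ for which \eqref{OCP} is strictly pre-dissipative at some equilibrium form a meager subset of $Z$.
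\end{corollary}

\begin{proof}
At the optimal equilibrium we have $g=\Gamma(s,v)\in(\ker G)^\perp$ with $\Gamma\in L(Z)$. If $\ran G$ is closed, then $(\ker G)^\perp=\ran G^*$ and Theorem~\ref{thm:lip} applies.

Otherwise there are unit vectors $\eta_n\in D(G)\cap(\ker G)^\perp$ with $G\eta_n\to0$. For $(s,v)=\eta_n$ the optimal equilibrium is $0$, so $\Gamma\eta_n=\eta_n$. Fix $T$. The trajectories $\zeta_n$ given by \eqref{eq:const} satisfy $\zeta_n-\eta_n\to0$ uniformly on $[0,T]$, and thus
\[
\liminf_{n\to\infty}\frac1{\tn{\zeta_n}}\int_0^T\ip{\Gamma\eta_n}{\zeta_n}\,dt\ge\frac T{\sqrt{1+T}}.
\]
The bounded functionals $(s,v)\mapsto\int_0^T\ip{\Gamma(s,v)}\zeta\,dt$, with $T>0$ and $\tn\zeta\le1$, are therefore not uniformly bounded. By the Banach--Steinhaus theorem, \eqref{eq:gain} holds only on a meager set.
\end{proof}

\section{Steady-state conditions without a Lagrange multiplier}

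Throughout this section the ellipticity condition holds and $\eta_e$ is the optimal equilibrium. As we have seen, both are necessary for strict pre-dissipativity. For $r\ge0$ we define
\begin{align*}
\phi(r)&:=\ell(\eta_e)-\inf\{\ell(\eta)\,|\,\eta\in D(G),\ \|G\eta\|\le r\}\\
&\phantom{:}=\sup\{-\ip g\eta-\ell_0(\eta)\,|\,\eta\in D(G),\ \|G\eta\|\le r\}.
\end{align*}
This function is nonnegative and nondecreasing, and it is finite by \eqref{eq:static}. All asymptotic statements on $\phi$ refer to $r\to0$. A multiplier $q$ gives $\phi(r)\le\|q\|r$. Conversely, $\phi(r)=O(r)$ implies \eqref{eq:calm} for small $\varepsilon$, and hence the existence of a multiplier. Thus Theorem~\ref{thm:lip} describes the case $\phi(r)=O(r)$. We now allow slower decay, and in particular we consider the condition
\begin{equation}\label{eq:dini}
\int_0^1\frac{\phi(r)^{3/2}}{r^2}\,dr<\infty.
\end{equation}

The idea is to split $g$ into pieces that do have multipliers. Let $E$ be the spectral measure of $(G^*G)^{1/2}$. Put $I_0:=(1,\infty)$ and $I_k:=(2^{-k},2^{1-k}]$ for $k\ge1$, and define
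\[
g_k:=E(I_k)g,\qquad \xi_k:=\int_{I_k}\sigma^{-2}\,dE(\sigma)g,\qquad d_k:=G\xi_k.
\]
Since $g\perp\ker G$, we have the orthogonal expansion $g=\sum_kg_k$. Further, $G^*G\xi_k=g_k$ and $\ip{d_j}{d_k}=\ip{g_j}{\xi_k}$. Consequently,
\begin{equation}\label{eq:dk}
G^*d_k=g_k,\qquad\|d_k\|\le2^k\|g_k\|,\qquad d_j\perp d_k\quad(j\ne k).
\end{equation}
The approximate multipliers and their residuals are
\[
q_n:=\sum_{k\le n}d_k,\qquad e_n:=\|g-G^*q_n\|=\Big(\sum_{k>n}\|g_k\|^2\Big)^{1/2}.
\]

\begin{lemma}\label{lem:spec}
\begin{itemize}
\item[(a)] Let $0<\theta<1$. Then $\phi(r)=O(r^{2\theta/(1+\theta)})$ if and only if $\|g_k\|=O(2^{-k\theta})$.
\item[(b)] Condition \eqref{eq:dini} holds if and only if $\sum_k2^k\|g_k\|^2<\infty$.
\end{itemize}
\end{lemma}

\begin{proof}
The vector $\eta=-(2c)^{-1}\sum_{k>n}g_k$ satisfies $\|G\eta\|\le2^{-n}e_n$. Inserting it into the definition of $\phi$ gives
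\begin{equation}\label{eq:low}
\phi(2^{-n}e_n)\ge\frac{e_n^2}{4c}.
\end{equation}
On the other hand, $|\ip g\eta|\le e_n\|\eta\|+\|q_n\|\|G\eta\|$ on $D(G)$, so \eqref{eq:static} yields
\begin{equation}\label{eq:up}
\phi(r)\le\frac{e_n^2}{4m}+\|q_n\|r+Kr^2.
\end{equation}
If $e_n=0$ for some $n$, all four conditions hold. We therefore assume $e_n>0$ for all $n$.

(a) Let $\gamma:=2\theta/(1+\theta)$, so that $\theta=\gamma/(2-\gamma)$. If $\phi(r)=O(r^\gamma)$, then \eqref{eq:low} gives $e_n^{2-\gamma}=O(2^{-n\gamma})$, i.e., $e_n=O(2^{-n\theta})$. Conversely, $\|g_k\|=O(2^{-k\theta})$ and \eqref{eq:dk} imply
\begin{equation}\label{eq:rates}
e_n\le K2^{-n\theta},\qquad\|q_n\|\le\sum_{k\le n}\|d_k\|\le K2^{n(1-\theta)}.
\end{equation}
Choosing $n$ in \eqref{eq:up} such that $2^{-n(1+\theta)}$ is comparable to $r$ gives $\phi(r)\le Kr^\gamma$.

(b) Put $r_n:=2^{-n}e_n$. The intervals $(r_n,2r_n)$ are disjoint, and all but finitely many lie in $(0,1)$. By \eqref{eq:low}, the integral of $\phi^{3/2}r^{-2}$ over $(r_n,2r_n)$ is at least $(4c)^{-3/2}2^{n-1}e_n^2$. Hence \eqref{eq:dini} implies convergence of the series.

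Conversely, let the series converge and put $b_n:=\sum_k2^{-|k-n|/4}2^{k/2}\|g_k\|>0$. By Young's convolution inequality, $\sum_nb_n^2<\infty$. From $\|g_k\|\le2^{-k/2}2^{|k-n|/4}b_n$ we obtain $e_n\le K2^{-n/2}b_n$ and $\|q_n\|\le K2^{n/2}b_n$. Since $2^{-1/4}\le b_{n+1}/b_n\le2^{1/4}$, the numbers $\rho_n:=2^{-3n/2}b_n$ satisfy $1/4\le\rho_{n+1}/\rho_n\le1/2$. By \eqref{eq:up}, $\phi(\rho_n)\le K2^{-n}b_n^2$, and therefore
\[
\int_{\rho_{n+1}}^{\rho_n}\frac{\phi(r)^{3/2}}{r^2}\,dr\le\frac{\phi(\rho_n)^{3/2}}{\rho_{n+1}}\le Kb_n^2.
\]
Summation gives \eqref{eq:dini}.
\end{proof}

Spectral conditions of this kind are familiar from fractional coboundaries and rates in the mean ergodic theorem \cite{DerL01,GHT12}. The series in (b) is the analogue of the condition of Kipnis and Varadhan \cite{KipV86}.

Without a multiplier, the series $\sum_kd_k$ diverges and cannot serve as the linear part of a storage function. The next theorem replaces each linear function $\ip{d_k}z$ by a bounded function with the same derivative at $0$.

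\begin{theorem}\label{thm:holder}
Let the ellipticity condition and \eqref{eq:dini} hold. Then \eqref{OCP} is strictly pre-dissipative at $\eta_e$ with the continuous storage function
\begin{equation}\label{eq:weier}
\lambda(x_e+z)=\ip{Pz}z+\sum_{k:\,g_k\ne0}a_k\sin\frac{\ip{d_k}z}{a_k},\qquad a_k:=\frac{2^k\|g_k\|^2}m,
\end{equation}
which is bounded from below if $(A,C)$ is exponentially detectable. If $0<\beta<1$ and $\phi(r)=O(r^{2/(3-\beta)})$, then \eqref{eq:dini} is satisfied and $\lambda$ is $\beta$-H\"older continuous on bounded sets.
\end{theorem}

\begin{proof}
All sums run over indices with $g_k\ne0$. By Lemma~\ref{lem:spec}(b), $\sum_ka_k<\infty$. The series in \eqref{eq:weier} thus converges uniformly to a bounded continuous function $S$. Let $S_n$ be its partial sum over $k\le n$. Along a trajectory, \eqref{eq:weak}, \eqref{eq:dk} and the inequality $|1-\cos\tau|\le|\tau|$ give, almost everywhere,
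\begin{align*}
\frac d{dt}S_n(z)&=\sum_{k\le n}\cos\Big(\frac{\ip{d_k}z}{a_k}\Big)\ip{g_k}\zeta\\
&\le\sum_{k\le n}\ip{g_k}\zeta+\sum_{k\le n}\frac{\|d_k\|\|g_k\|}{a_k}\,\frac{|\ip{d_k}z|}{\|d_k\|}\,\frac{|\ip{g_k}\zeta|}{\|g_k\|}.
\end{align*}
Here $\|d_k\|\|g_k\|/a_k\le m$, and both $(d_k)$ and $(g_k)$ are orthogonal families. By the Cauchy--Schwarz and Bessel inequalities, the last sum is at most $m\|z\|\|\zeta\|\le m\|\zeta\|^2$. Integrating and letting $n\to\infty$ proves \eqref{eq:corr}, and with it the first assertion.

Now let $\phi(r)=O(r^{2/(3-\beta)})$. The exponent exceeds $2/3$, so \eqref{eq:dini} holds. Put $\theta:=1/(2-\beta)\in(1/2,1)$. Then $2\theta/(1+\theta)=2/(3-\beta)$, and Lemma~\ref{lem:spec}(a) gives $\|g_k\|\le K2^{-k\theta}$. For $h:=\|z-z'\|\in(0,1]$ and every $n$, \eqref{eq:rates} yields
\[
|S(z)-S(z')|\le h\sum_{k\le n}\|d_k\|+2\sum_{k>n}a_k\le K\big(2^{n(1-\theta)}h+2^{n(1-2\theta)}\big).
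\]
If $2^{-n\theta}$ is comparable to $h$, the right-hand side is at most $Kh^{2-1/\theta}=Kh^\beta$. Since $S$ is bounded and the quadratic term is Lipschitz on bounded sets, the claim follows.
\end{proof}

For the converse we need trajectories that stay close to an approximate equilibrium for a long time. The following assumption provides them.

\begin{assumption}\label{as:split}
The space $X$ is the direct sum of closed subspaces $X_1$ and $X_2$ that are invariant under the semigroup. On $X_1$ the operators $\sg(t)$, $t\ge0$, are uniformly bounded. On $X_2$ they are invertible, and their inverses $\sg(-t)$, $t\ge0$, are uniformly bounded.
\end{assumption}

The subspaces may be infinite-dimensional and need not be orthogonal, and no spectral gap is required. Every bounded semigroup satisfies the assumption with $X_2=\{0\}$. For self-adjoint $A$, one takes the spectral subspaces of $(-\infty,0]$ and $(0,\infty)$.

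\begin{theorem}\label{thm:converse}
Let Assumption~\ref{as:split} hold and $0\le\beta<1$. If \eqref{OCP} is strictly pre-dissipative at $\eta_e$ with a storage function satisfying $|\lambda(x)-\lambda(x_e)|=O(\|x-x_e\|^\beta)$ as $x\to x_e$, then
\[
\phi(r)=O(r^{2/(3-\beta)}).
\]
In particular, under Assumption~\ref{as:split}, strict pre-dissipativity implies $\phi(r)=O(r^{2/3})$.
\end{theorem}

\begin{proof}
Put $\theta:=1/(2-\beta)$, so that $-\theta\beta=1-2\theta$. As $V$ is bounded on bounded sets, there is $H$ with $|V(z)-V(0)|\le H\rho^\beta$ whenever $\|z\|\le\rho$ and $0<\rho\le1$. Let $T\ge1$, and let $\zeta$ be a continuous trajectory on $[0,t]$, $t\le T$, with $\|\zeta\|_\infty\le1$. Applying \eqref{eq:diss} to $\pm T^{-\theta}\zeta$ gives
\[
T^{-\theta}\Big|\int_0^t\ip g\zeta\,d\tau\Big|\le2HT^{-\theta\beta}+cT^{1-2\theta}.
\]
By homogeneity, every continuous trajectory of length $t\le T$ therefore satisfies
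\begin{equation}\label{eq:sup}
\Big|\int_0^t\ip g\zeta\,d\tau\Big|\le KT^{1-\theta}\|\zeta\|_\infty,
\end{equation}
with $K$ independent of $T$.

Let $\eta\in D(G)$ and write $G\eta=y_1+y_2$ with $y_j\in X_j$. The function
\[
\delta(t):=\int_0^t\sg(\tau)y_1\,d\tau-\int_{t-T}^0\sg(\tau)y_2\,d\tau,\qquad t\in[0,T],
\]
is a classical solution of $\dot\delta=A\delta+G\eta$, because both sides equal $\sg(t)y_1+\sg(t-T)y_2$. Thus $\zeta:=\eta+(\delta,0)$ is a trajectory, and $\|\zeta\|_\infty\le\|\eta\|+KT\|G\eta\|$.

Moreover, each of the two terms of $\delta(t)$ is the integral of an uncontrolled trajectory whose length is at most $T$ and whose supremum norm is at most $K\|G\eta\|$. By \eqref{eq:sup},
\[
|\ip g{(\delta(t),0)}|\le KT^{1-\theta}\|G\eta\|\qquad\forall t\in[0,T].
\]
We integrate $\ip g\eta=\ip g{\zeta(t)}-\ip g{(\delta(t),0)}$ over $[0,T]$ and use \eqref{eq:sup} once more to obtain
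\[
|\ip g\eta|\le KT^{-\theta}\big(\|\eta\|+T\|G\eta\|\big).
\]
For $k\ge1$, take $\eta=g_k$ and $T=2^k$. Since $\|Gg_k\|\le2^{1-k}\|g_k\|$, this gives $\|g_k\|\le K2^{-k\theta}$, and Lemma~\ref{lem:spec}(a) yields the claim. Every storage function satisfies the hypothesis with $\beta=0$.
\end{proof}

Under Assumption~\ref{as:split}, Theorems~\ref{thm:holder} and~\ref{thm:converse} characterize the existence of a $\beta$-H\"older storage function for each $\beta\in(0,1)$. For the existence of any storage function, they leave a gap between \eqref{eq:dini} and $\phi(r)=O(r^{2/3})$. Each of these two conditions is exact for a class of systems.

\begin{theorem}\label{thm:critical}
Let the ellipticity condition hold.
\begin{itemize}
\item[(a)] If $A$ is self-adjoint, then \eqref{OCP} is strictly pre-dissipative at $\eta_e$ if and only if \eqref{eq:dini} holds.
\item[(b)] If $B=0$ and every $\sg(t)$ is an isometry, then \eqref{OCP} is strictly pre-dissipative at $\eta_e$ if and only if $\phi(r)=O(r^{2/3})$.
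\end{itemize}
If $(A,C)$ is exponentially detectable, both statements also hold for strict dissipativity.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:general}, strict pre-dissipativity and strict dissipativity coincide in the detectable case.

(a) Sufficiency is Theorem~\ref{thm:holder}. For necessity, we build a time-dependent approximate multiplier from \eqref{eq:gain} and then use the trace method of interpolation theory, cf.\ \cite[Chapter 1]{LioM72}. Fix $T>0$. By \eqref{eq:gain} and the Riesz theorem there are $a\in X$ and $f=(f^x,f^u)\in L_2(0,T;Z)$ with $\|a\|^2+\|f\|_{L_2}^2\le\kappa^2$ and
\begin{equation}\label{eq:riesz}
\int_0^T\ip{g-f}\zeta\,dt=\ip a{z(0)}
\end{equation}
for all trajectories on $[0,T]$. Write $g=(g^x,g^u)$ and let $p$ solve
\[
\dot p+Ap=g^x-f^x,\qquad p(T)=0.
\]
As a self-adjoint generator, $A$ satisfies $A\le\omega I$ for some $\omega\ge0$. The standard parabolic regularity and energy estimate, which follow from the spectral theorem, give
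\[
p\in H^1(0,T;X)\cap L_2(0,T;D(A)),\qquad-2\int_0^T\ip{\dot p}{Ap}\,dt\le\omega\|p(0)\|^2.
\]
Since $X_{-1}$ is the dual of $D(A^*)=D(A)$, we have $B^*\in L(D(A),U)$ and $G^*p=(Ap,B^*p)$ almost everywhere. The state of a trajectory lies in $C([0,T];X)\cap H^1(0,T;X_{-1})$, so integration by parts gives
\[
-\ip{p(0)}{z(0)}=\int_0^T\ip{g^x-f^x}z+\ip{B^*p}w\,dt.
\]
We compare this with \eqref{eq:riesz}. As $z(0)$ and $w$ are arbitrary, $p(0)=-a$ and $B^*p=g^u-f^u$. Hence $g-G^*p=f+(\dot p,0)$. Furthermore,
\[
\|\dot p\|_{L_2}^2=\int_0^T\ip{\dot p}{g^x-f^x-Ap}\,dt\le\kappa\|g\|+\kappa\|\dot p\|_{L_2}+\tfrac12\omega\kappa^2.
\]
There is thus a constant $K_0$, independent of $T$, such that
\begin{equation}\label{eq:path}
\int_0^T\|\dot p\|^2+\|g-G^*p\|^2\,dt\le K_0.
\end{equation}

Consider the indices $k\ge1$ with $g_k\ne0$. Put $\nu_k:=g_k/\|g_k\|$ and write $G\nu_k=\sigma_ky_k$, where $\|y_k\|=1$ and $2^{-k}\le\sigma_k\le2^{1-k}$. Both $(\nu_k)$ and $(y_k)$ are orthonormal families. The function $h_k(t):=\|g_k\|-\sigma_k\ip{p(t)}{y_k}$ lies in $H^1(0,T)$, equals $\ip{g-G^*p(t)}{\nu_k}$ almost everywhere, and satisfies $h_k(T)=\|g_k\|$. Averaging $h_k(T)^2=h_k(t)^2+2\int_t^Th_k\dot h_k\,d\tau$ over $t\in[0,T]$ gives
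\[
\frac{\|g_k\|^2}{\sigma_k}\le\frac1{T\sigma_k}\int_0^Th_k^2\,dt+\int_0^Th_k^2+\ip{\dot p}{y_k}^2\,dt.
\]
By Bessel's inequality and \eqref{eq:path},
\[
\sum_{k=1}^n2^{k-1}\|g_k\|^2\le\Big(\frac{2^n}T+1\Big)K_0.
\]
Let $T\to\infty$ and then $n\to\infty$. Lemma~\ref{lem:spec}(b) gives \eqref{eq:dini}.

(b) Necessity follows from Theorem~\ref{thm:converse}. Conversely, let $\phi(r)=O(r^{2/3})$. By Lemma~\ref{lem:spec}(a), \eqref{eq:rates} holds with $\theta=1/2$. Along a trajectory on $[0,T]$ the norm $\|z(t)\|$ is constant, so $(1+T)\|z(0)\|^2\le\tn\zeta^2$. Choose $n$ with $2^n\le1+T<2^{n+1}$. By \eqref{eq:weak},
\[
\Big|\int_0^T\ip g\zeta\,dt\Big|\le e_n\sqrt T\,\|\zeta\|_{L_2}+2\|q_n\|\|z(0)\|\le K\tn\zeta.
\]
This is \eqref{eq:gain}, and Theorem~\ref{thm:general} applies.
\end{proof}

In the next two remarks $U=\R$, $B=0$, $C=I$, $R=1$ and $v=0$. In each case $(A,C)$ is exponentially detectable and $A$ is injective, so that $\eta_e=0$ and $g=(s,0)$.

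\begin{remark}\label{rem:same}
The function $\phi$ does not determine strict dissipativity, even for detectable problems with contraction semigroups. Let $X$ be the space of square-summable complex sequences, $s=(2^{-k/2})_{k\ge1}$, and
\[
A_1=\operatorname{diag}(-2^{-k}),\qquad A_2=\operatorname{diag}(i2^{-k}).
\]
Since $\|A_1x\|=\|A_2x\|$, both generators give the same $\phi$, and $\|g_{k+1}\|=2^{-k/2}$ for $k\ge1$. By Lemma~\ref{lem:spec}, $\phi(r)=O(r^{2/3})$, but \eqref{eq:dini} fails. By Theorem~\ref{thm:critical}, the problem with $A_2$ is strictly dissipative, whereas the problem with $A_1$ is not even strictly pre-dissipative.
\end{remark}

\begin{remark}\label{rem:jordan}
Assumption~\ref{as:split} cannot be omitted from Theorem~\ref{thm:converse}. Fix $n\ge3$ and let $X=\bigoplus_{k\ge1}\R^n$. On the $k$-th block, with $\varepsilon=2^{-k}$, put
\[
A(x_1,\dots,x_n):=(x_2,\dots,x_n,0)-\varepsilon(x_1,\dots,x_n),\qquad s:=(\varepsilon,0,\dots,0).
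\]
Along a trajectory, the first coordinate $f_k(t)$ of this block is $e^{-\varepsilon t}$ times a polynomial of degree less than $n$. Such functions satisfy $|\int_0^Tf_k\,dt|\le K\varepsilon^{-1/2}\|f_k\|_{L_2(0,T)}$ with $K$ depending only on $n$. Indeed, after rescaling to $\varepsilon=1$, this follows from the Cauchy--Schwarz inequality if $T\le1$. If $T>1$, it follows from the equivalence of the $L_1(0,\infty)$ and $L_2(0,1)$ norms on a finite-dimensional space. Multiplying by $2^{-k}$ and summing gives \eqref{eq:gain}, so the problem is strictly dissipative.

However, the vector $x=-\frac\varepsilon2(1,\varepsilon,\dots,\varepsilon^{n-1})$ in the $k$-th block satisfies $\|Ax\|\le\varepsilon^{n+1}$ and $\ell(x,0)\le-\varepsilon^2/6$. Hence $\phi(r)\ge r^{2/(n+1)}/6$ along a sequence $r\to0$, and $\phi(r)=O(r^{2/3})$ fails.
\end{remark}

\section{Example}

We consider a heat equation with one actuator, as in \cite{GMS21}, but on the whole space and with full observation. Let $d\in\{1,2,3\}$, $X=L_2(\R^d)$ and $A=\Delta$ with $D(A)=H^2(\R^d)$. Let $U=\R$ and $Bu=bu$, where $b\in L_2(\R^d)$ has compact support and $\int b=1$. The stage cost is
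\[
\ell(x,u)=\|x\|^2+u^2-2u,
\]
which equals $\|x\|^2+|u-1|^2$ up to a constant. As $C=I$, the pair $(A,C)$ is exponentially detectable. The Fourier transform of an equilibrium state is $\hat x(\xi)=u\hat b(\xi)|\xi|^{-2}$. Since $\hat b(0)\ne0$, it is square integrable only for $u=0$. Thus $\eta_e=0$ and
\[
\phi(r)=\sup\{2u-u^2-\|x\|^2\,|\,\|\Delta x+bu\|\le r\}.
\]
We show that for $0<r\le1$
\begin{equation}\label{eq:heat}
K^{-1}r^{\gamma}\le\phi(r)\le Kr^{\gamma},\qquad\gamma=\frac{8-2d}{8-d}.
\end{equation}
Define $\rho\ge1$ by $r=\rho^{d/2-4}$, so that $r^\gamma=\rho^{d-4}$.

For the upper bound, take $\chi\in C_c^\infty(\R^d)$ equal to one on a ball around $0$ that contains the support of $b$, and put $\chi_\rho:=\chi(\cdot/\rho)$. If $\|\Delta x+bu\|\le r$, then
\[
u=\ip{\Delta x+bu}{\chi_\rho}-\ip x{\Delta\chi_\rho}\le K\big(\rho^{d/2}r+\rho^{d/2-2}\|x\|\big).
\]
By Young's inequality, $2u-\|x\|^2\le K\rho^{d-4}$.

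For the lower bound, let $u>0$ and define $x\in H^2(\R^d)$ by $\hat x(\xi)=u\hat b(\xi)|\xi|^{-2}$ for $|\xi|>1/\rho$ and $\hat x(\xi)=0$ otherwise. Since $\hat b$ is bounded and $d<4$, there is $K_1$ with
\[
\|x\|^2\le K_1u^2\rho^{4-d},\qquad\|\Delta x+bu\|\le K_1u\rho^{-d/2}.
\]
For $u=\rho^{d-4}/(1+K_1)$ we get $\|\Delta x+bu\|\le r$ and $u^2+\|x\|^2\le u$. Hence $\phi(r)\ge u$, which proves \eqref{eq:heat}.

In all three dimensions $\gamma<1$. There is thus no multiplier, and by Theorem~\ref{thm:lip} no quadratic or $C^1$ storage function.

For $d=1$ we have $\gamma=6/7$, which equals $2/(3-\beta)$ for $\beta=2/3$. By Theorem~\ref{thm:holder}, the problem is strictly dissipative with a storage function that is $2/3$-H\"older continuous on bounded sets. By Theorem~\ref{thm:converse}, no storage function has a larger H\"older exponent, even at the single point $0$.

For $d=2$ and $d=3$ we have $\gamma=2/3$ and $\gamma=2/5$, respectively. In both cases the integral in \eqref{eq:dini} diverges, for $d=2$ only logarithmically. By Theorem~\ref{thm:critical}(a), the problem is not strictly pre-dissipative, although its cost is strongly convex and its equilibrium is unique.

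\section{Conclusion}

With storage functions that are bounded on bounded sets, strict dissipativity of \eqref{OCP} splits into exponential detectability and the estimate \eqref{eq:gain} for the linear part of the cost. A Lagrange multiplier corresponds to the Lipschitz end of a scale of storage functions. The rest of the scale is reached by the series \eqref{eq:weier}, and under Assumption~\ref{as:split} the possible H\"older exponents are read off from the steady-state problem. Remarks~\ref{rem:same} and~\ref{rem:jordan} show that for general semigroups \eqref{eq:gain} cannot be replaced by a condition on $\phi$ alone. We have not determined the best H\"older exponent when Assumption~\ref{as:split} fails, and we have not treated constraints, unbounded observation operators or degenerate control weights.

\begin{thebibliography}{99}

\bibitem{AnAR12}
D.~Angeli, R.~Amrit, and J.~B. Rawlings.
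On average performance and stability of economic model predictive control.
\emph{IEEE Trans. Automat. Control}, 57:1615--1626, 2012.

\bibitem{CMW26}
Q.~Chen, A.~Mironchenko, and F.~Wirth.
From detectability of abstract linear systems to exponential output-to-state stability and back.
arXiv:2609.35735, 2026.

\bibitem{DerL01}
Y.~Derriennic and M.~Lin.
Fractional Poisson equations and ergodic theorems for fractional coboundaries.
\emph{Israel J. Math.}, 123:93--130, 2001.

\bibitem{DiAR11}
M.~Diehl, R.~Amrit, and J.~B. Rawlings.
A Lyapunov function for economic optimizing model predictive control.
\emph{IEEE Trans. Automat. Control}, 56:703--707, 2011.

\bibitem{GHT12}
A.~Gomilko, M.~Haase, and Yu.~Tomilov.
Bernstein functions and rates in mean ergodic theorems for operator semigroups.
\emph{J. Anal. Math.}, 118:545--576, 2012.

\bibitem{GruG18}
L.~Gr\"une and R.~Guglielmi.
Turnpike properties and strict dissipativity for discrete time linear quadratic optimal control problems.
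\emph{SIAM J. Control Optim.}, 56:1282--1302, 2018.

\bibitem{GruG21}
L.~Gr\"une and R.~Guglielmi.
On the relation between turnpike properties and dissipativity for continuous time linear quadratic optimal control problems.
\emph{Math. Control Relat. Fields}, 11:169--188, 2021.

\bibitem{GMS21}
L.~Gr\"une, D.~Muff, and M.~Schaller.
Conditions for strict dissipativity of infinite-dimensional generalized linear-quadratic problems.
arXiv:2104.10072, 2021.

\bibitem{GruM16}
L.~Gr\"une and M.~A. M\"uller.
On the relation between strict dissipativity and turnpike properties.
\emph{Systems Control Lett.}, 90:45--53, 2016.

\bibitem{GPS22}
L.~Gr\"une, F.~Philipp, and M.~Schaller.
Strict dissipativity for generalized linear-quadratic problems in infinite dimensions.
arXiv:2202.08178, 2022.

\bibitem{KipV86}
C.~Kipnis and S.~R.~S. Varadhan.
Central limit theorem for additive functionals of reversible Markov processes and applications to simple exclusions.
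\emph{Comm. Math. Phys.}, 104:1--19, 1986.

\bibitem{LikY77}
A.~L. Likhtarnikov and V.~A. Yakubovich.
The frequency theorem for continuous one-parameter semigroups.
\emph{Math. USSR-Izv.}, 11:849--864, 1977.

\bibitem{LioM72}
J.-L. Lions and E.~Magenes.
\emph{Non-Homogeneous Boundary Value Problems and Applications, Vol.~I}.
Springer, 1972.

\bibitem{LouW91}
J.-Cl. Louis and D.~Wexler.
The Hilbert space regulator problem and operator Riccati equation under stabilizability.
\emph{Ann. Soc. Sci. Bruxelles}, 105:137--165, 1991.

\bibitem{RosS00}
L.~Rosier and E.~D. Sontag.
Remarks regarding the gap between continuous, Lipschitz, and differentiable storage functions for dissipation inequalities appearing in $H_\infty$ control.
\emph{Systems Control Lett.}, 41:237--249, 2000.

\bibitem{TWX20}
E.~Tr\'elat, G.~Wang, and Y.~Xu.
Characterization by observability inequalities of controllability and stabilization properties.
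\emph{Pure Appl. Anal.}, 2:93--122, 2020. Theorem numbers refer to arXiv:1811.01543.

\bibitem{TreZ18}
E.~Tr\'elat and C.~Zhang.
Integral and measure-turnpike properties for infinite-dimensional optimal control systems.
\emph{Math. Control Signals Systems}, 30, 2018. arXiv:1705.02762.

\bibitem{TucW09}
M.~Tucsnak and G.~Weiss.
\emph{Observation and Control for Operator Semigroups}.
Birkh\"auser, 2009.

\bibitem{Will72}
J.~C. Willems.
Dissipative dynamical systems. I. General theory.
\emph{Arch. Rational Mech. Anal.}, 45:321--351, 1972.

\end{thebibliography}

\end{document}
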